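# Without Degrees, Random Walks Beat Random Edges At Estimating The Size Of Fast-Mixing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random edge (RE) sampling is regarded as the ideal method for estimating the number of nodes of a large graph, and random walk (RW) sampling as an imperfect substitute. The estimators behind this ranking read the degree of every sampled node. This paper asks what happens when degrees are hidden and only node identities are observed.

For simple connected graphs with bounded relaxation time, the worst-case ranking is reversed. On a graph with $N$ nodes and $m$ edges, a simple random walk reaches relative error $\varepsilon$ in $O(\sqrt m/\varepsilon+m/(N\varepsilon^2))$ steps. We prove a matching lower bound at every edge density, for all $\varepsilon$ between $N^{-1/2}$ and a small constant. RE sampling needs $\Omega(m/\log m)$ samples even for a small fixed error.

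The walk owes its advantage to its backward steps, and two usual ways of reducing correlation destroy it. Thinning at any rate $s\ge2$ raises the worst-case cost to $\Omega(m/\log m)$. For every $\alpha>0$, there is a fixed error at which the non-backtracking walk needs $\Omega(m^{1-\alpha})$ steps.

## 1. Introduction

Lu and Wang [11] compared three ways of estimating the size of a graph: random nodes (RN), random edges (RE), and random walks (RW). They found that RE needs up to $\sqrt\Gamma$ times fewer samples than RN, where $\Gamma$ is the normalized second moment of the degrees. They treated RW as an approximation to RE, and kept every 40th step to make the approximation better.

The three methods are not given the same information in this comparison. The RN estimator only recognizes repeated nodes, while the other two also read exact degrees. A log of messages, or of a token forwarded at random, names the nodes involved without saying how many neighbours they have. We ask how the methods compare on such data.

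**State of the art** With degrees, $O(\sqrt{N/\Gamma}+\langle d\rangle)$ independent degree-proportional samples give a fixed relative error, where $\langle d\rangle$ is the mean degree [9]. This is tight [8]. The sharp bounds for random walks in [1] also assume visible degrees. Without degrees, the best general guarantee that we know of comes from support size estimation [15, 16]. It uses $O(m/\log m)$ independent samples when $\langle d\rangle$ is bounded.

**Our contribution** We improve this almost quadratically by using the dependence between consecutive steps. The following answers are worst-case statements over simple connected graphs with bounded relaxation time.

- *Can a walk count nodes without seeing degrees?* Yes, in $O(\sqrt m/\varepsilon+\langle d\rangle/\varepsilon^2)$ steps, which is $O(\sqrt m)$ for fixed $\varepsilon$. Theorem 1 extends this to any known bound on the relaxation time.
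- *Can another estimator do better with the same walk?* Only by a constant factor, for any density and any $N^{-1/2}\le\varepsilon\le1/250$ (Theorem 2).
- *Can less correlated samples do as well?* No. RE sampling and thinned walks need $\Omega(m/\log m)$ samples for a small fixed error (Theorem 3). For the non-backtracking walk, the exponent of our lower bound tends to one as the error decreases (Theorem 4).

## 2. The Background

Throughout, the graph is simple, undirected and connected, with $N\ge2$. Table 1 lists the notation.

Table 1: Summary of notations

| Notation | Meaning | Properties |
|---|---|---|
| $N$, $m$ | numbers of nodes and edges | |
| $d_v$ | degree of node $v$ | |
| $\tau$ | number of directed edges | $\tau=2m=N\langle d\rangle$ |
| $\Gamma$ | normalized second moment | $\Gamma=N\sum_v d_v^2/\tau^2$ |
| $\pi$ | stationary distribution | $\pi_v=d_v/\tau$ |
| $P$, $Q$ | simple and lazy walk matrices | $Q=(I+P)/2$ |
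| $t_{\rm rel}$ | relaxation time | $t_{\rm rel}=1/(1-\lambda_2(Q))$ |

A graph of conductance $\Phi$ has $t_{\rm rel}=O(\Phi^{-2})$ [14].

An estimator sees only the *pattern* of the sample, in which nodes are numbered in order of first appearance. It cannot steer the walk. It is *$\varepsilon$-accurate* on a graph if $|\widehat N-N|\le\varepsilon N$ with probability at least $9/10$. For walks, this must hold from every starting node, unless we say otherwise.

### 2.1. Sampling Methods and Their Estimators

#### 2.1.1. RN and RE Sampling

RN sampling draws independent uniform nodes. Its collision estimator needs no degrees, and has relative standard error about $\sqrt{2N}/n$ for sample size $n$ [11].

RE sampling draws independent uniform edges and reports both endpoints in random order. Endpoints from different draws coincide with probability $\Gamma/N$. The estimator in [11] uses degrees to remove the factor $\Gamma$, so it is unavailable here.

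#### 2.1.2. RW Sampling

Let $X_0,X_1,\dots$ be a stationary simple random walk. A *backtrack* occurs at time $i$ if $X_{i+2}=X_i$. Exactly one of the $d_v$ edges at a node $v$ leads back, so

$$\Pr(X_{i+2}=X_i)=\sum_v\frac{d_v}{\tau}\cdot\frac1{d_v}=\frac N\tau. \tag{1}$$

Every node contributes the same amount, whatever its degree.

Next, fix a set $S$ of marked directed edges. A step crosses a marked edge with probability $|S|/\tau$. If a stretch of the walk has $B$ backtracks and $R$ such crossings, then $\tau$ cancels in the estimator

$$\widehat N=\frac{|S|\,B}{R}. \tag{2}$$

We obtain $S$ from an earlier stretch of the same walk.

The walk *thinned at rate $s$* reports $X_0,X_s,X_{2s},\dots$. The *non-backtracking walk* chooses uniformly among the neighbours other than the node it just left. It was recommended for graph sampling in [10].

### 2.2. Illustrating Example

Take a triangle $b,c,d$ with two leaves $a,e$ attached to $b$, so that $N=5$. The stretch $a,b,c,d,b$ marks $S=\{ab,bc,cd,db\}$. Suppose that a later stretch is $c,d,c,b,e,b,a,b,c,d$. Of its first eight steps, three cross marked edges and three are immediately reversed. Hence $\widehat N=4\times3/3=4$.

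### 2.3. Related Work

Size and degree estimation with degree queries is studied in [1, 4, 5, 6, 8, 9]. Without degrees, the return times to one node determine $m$ [2]. Repeated edges along a walk were used to estimate $m$ in [3]. Eq. 2 combines this mark-and-recapture idea with the elementary identity in Eq. 1. We are not aware of an earlier study of the resulting node count, its optimality, or the separations below.

Several tools are borrowed. The return bound inside Lemma 2 is known [12], and is used similarly in [1]. Cliques with leaves appear as hard instances in [8], and we analyze them by the second moment method for mixtures [7]. Theorem 3(a) transfers to graphs the moment-matching lower bound for counting distinct elements [13, 15, 16]. We prove it in full because Theorems 3(b) and 4 build on the construction.

## 3. Accuracy Of The Estimator

Let $t\ge t_{\rm rel}$ be a known integer. To avoid periodicity, the estimator inserts pauses into the trace by tossing fair coins. This produces a lazy walk $Y$ at no sampling cost. For a stretch $Y_0,\dots,Y_{n+1}$, put

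$$R=\#\{i<n:(Y_i,Y_{i+1})\in S\},\qquad B=\#\{i<n:Y_i=Y_{i+2}\ne Y_{i+1}\}.$$

For fixed $S$ and a stationary start, the means of $R$ and $B$ are

$$\mu=\frac{n|S|}{2\tau},\qquad \nu=\frac{nN}{4\tau}. \tag{3}$$

The lazy form of Eq. 2 is therefore $\widehat N=2|S|B/R$.

### 3.1. Variances of the Counts

**Lemma 1.** *For fixed $S$ and a stationary start, $\operatorname{var}(R)\le5t\mu$ and $\operatorname{var}(B)\le5t\nu$.*

*Proof.* Each count is a sum of indicators $g_i=g(Y_i,Y_{i+1},Y_{i+2})$ with a common mean $p$. The covariances at lags 0 and 1 are at most $p$. For $k\ge2$, condition $g_0-p$ on $Y_2$ and $g_k-p$ on $Y_k$. The resulting functions have mean zero and squared $L^2(\pi)$ norm at most $p$. By the Markov property, the covariance at lag $k$ is at most $(1-1/t)^{k-2}p$. The variance is thus at most $np(3+2t)\le5tnp$. □

### 3.2. Number of Marked Edges

**Lemma 2.** *Let $n\ge\max(t,40)$ and $A=8\sqrt t+3n/\tau$. From any start, $n$ lazy steps cross at least $n/(400A)$ distinct directed edges with probability at least $0.95$.*

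*Proof.* Fix a node $u$, and put $f(v)=\sum_{k<t}Q^k(u,v)/d_v$ and $a=f(u)$. Then $\sum_vd_vf(v)=t$. Reversibility gives $(I-Q)f\le\mathbf 1_u/d_u$, so

$$\sum_{\text{edges }vw}(f(v)-f(w))^2=2\sum_vd_vf(v)\,((I-Q)f)(v)\le2a.$$

If $f\ge a/2$ everywhere, then $a\le2t/\tau$. Otherwise, take a shortest path from $u$ to a node where $f<a/2$. At most $2t/a$ nodes have $f\ge a/2$, so this path has at most $2t/a$ edges. Cauchy–Schwarz along the path gives $(a/2)^2/(2t/a)\le2a$, that is, $a\le4\sqrt t$.

The sequence $Q^k(u,u)/d_u-1/\tau$ is a nonnegative combination of powers $\lambda^k$ with $0\le\lambda\le1-1/t$. Since $\lambda^t\le1/e$, its total is at most twice the sum of its first $t$ terms. It follows that $\sum_{k<n}Q^k(u,u)/d_u\le A$. Hence, from any start, a given directed edge is crossed at most $A/2$ times in expectation.

Let $z_e$ count the crossings of $e$. By the Markov property, $\mathbb E\sum_e z_e^2\le(n/2)(1+A)\le nA$. So $\sum_e z_e^2\le25nA$ with probability at least $0.96$. Also $\sum_e z_e\sim{\rm Bin}(n,1/2)$ is at least $n/4$ with probability at least $0.99$. The number of distinct edges is at least $(\sum_e z_e)^2/\sum_e z_e^2$. □

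### 3.3. When to Stop

Put $K=10^6t/\varepsilon^2$ and $n_0=\lceil40t\ln(2t)\rceil$. Start with $S$ empty, and run the following round for $n=n_0,2n_0,4n_0,\dots$.

1. Add to $S$ the directed edges crossed in the next $n$ lazy steps.
2. Ignore the next $n$ steps.
3. Compute $R$ and $B$ on the next $n+1$ steps. If both are at least $K$, stop and return $2|S|B/R$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $t\ge t_{\rm rel}$. From any start, with probability at least $9/10$, this procedure returns $\widehat N$ with $|\widehat N-N|\le\varepsilon N$ after*

$$O\!\left(\frac{t^{3/4}\sqrt m}{\varepsilon}+\frac{t\langle d\rangle}{\varepsilon^2}+t\log(t\tau)\right) \tag{4}$$

*steps.*

*Proof.* Imagine that the rounds continue forever. In each round, condition on the history through step 1. The spectral expansion of $Q$ shows that every position in step 3 has density at most $1+\tau e^{-n/t}$ with respect to $\pi$. Call the round *short* if $n<t\ln\tau$, and *long* otherwise.

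In a short round, each counted step crosses a given directed edge with probability at most $e^{-n/t}$. As $|S|\le2n$, we have $\Pr(R\ge1)\le2n^2e^{-n/t}$. By the choice of $n_0$, these bounds sum to less than $0.01$.

Call a long round *bad* if

$$|R-\mu|>\tfrac\varepsilon8\max(\mu,K)\quad\text{or}\quad|B-\nu|>\tfrac\varepsilon8\max(\nu,K).$$

The starting density is at most 2. Lemma 1 and Chebyshev's inequality therefore bound the conditional probability of a bad round by

$$\frac{640t}{\varepsilon^2K}\left[\min\!\left(\frac\mu K,\frac K\mu\right)+\min\!\left(\frac\nu K,\frac K\nu\right)\right].$$

Both $\mu$ and $\nu$ at least double from one round to the next, so the brackets sum to at most 8 along every history. Thus a bad round occurs with probability below $0.01$.

Suppose that the procedure stops in a long round that is not bad. Then $\mu,\nu\ge(1-\varepsilon/8)K$, so $R/\mu$ and $B/\nu$ are within $\varepsilon/7$ of 1. By Eq. 3, the answer is within $\varepsilon N$ of $N$.

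A long round that is not bad does stop if $\mu,\nu\ge2K$. We have $\nu\ge2K$ once $n\ge8K\langle d\rangle$. In a given round, Lemma 2 yields with probability at least $0.95$ that

$$\mu\ge\frac{n^2}{800(8\tau\sqrt t+3n)}.$$

Apply this to the first round in which $n$ exceeds a large constant times the expression in Eq. 4. That round is long and has $\mu,\nu\ge2K$. The total cost through it is $O(n)$, and the failure probabilities add to at most $0.07$. □

Two remarks follow. First, $\langle d\rangle\le\sqrt{2m}$ in a simple graph, so the cost is $O(\sqrt m)$ for fixed $t$ and $\varepsilon$. Second, the exponent $3/4$ cannot be lowered. On 3-regular graphs, $\Omega(t^{3/4}\sqrt N)$ steps can be necessary even with visible degrees [1, Proposition 6].

## 4. Limits Of The Sampling Methods

Fix a large absolute constant $C$. Let $\mathcal G(m)$ consist of the graphs with $t_{\rm rel}\le C$ whose edge count is within a factor $C$ of $m$. Let $\mathcal G(N,m)$ consist of those whose node count is also within a factor $C$ of $N$.

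We state the lower bounds for fixed sample sizes. By truncation, they also apply to guarantees of the form in Theorem 1. The proofs are in the Appendix.

### 4.1. RW Sampling

**Theorem 2.** *Let $N\le m\le N^2$ and $N^{-1/2}\le\varepsilon\le1/250$. An estimator that observes a simple random walk and is $\varepsilon$-accurate on $\mathcal G(N,m)$ needs*

$$\Omega\!\left(\frac{\sqrt m}{\varepsilon}+\frac{m}{N\varepsilon^2}\right)$$

*steps.*

This matches Theorem 1 in $N$, $m$ and $\varepsilon$ simultaneously. The hard graphs have a dense core with attached leaves. When $m=\Theta(N)$, they have $\Gamma=\Theta(\sqrt N)$. For fixed error, RE sampling with degrees then needs only $O(N^{1/4})$ samples, while the walk without degrees needs $\Omega(\sqrt N)$ steps. On these graphs, the whole gain of $\sqrt\Gamma$ is lost.

### 4.2. RE Sampling and Thinning

**Theorem 3.** *There is an absolute constant $\varepsilon_1>0$ with the following properties.*

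*(a) An RE estimator that is $\varepsilon_1$-accurate on $\mathcal G(m)$ needs $\Omega(m/\log m)$ samples, even if $\langle d\rangle\le4$ is promised.*

*(b) For every $s\ge2$, an estimator that observes the walk thinned at rate $s$ and is $\varepsilon_1$-accurate on $\mathcal G(m)$ needs $\Omega(m/\log m)$ retained samples. For $s\ge3$, this holds even for non-bipartite graphs and a stationary start.*

Part (a) is tight when $\langle d\rangle\le4$, by the support size estimator of [15].

### 4.3. Non-backtracking Walks

**Theorem 4.** *For each integer $k\ge2$ there are $\varepsilon_k,c_k>0$ such that the following holds for large $m$. An estimator that observes a non-backtracking walk, and is $\varepsilon_k$-accurate on the graphs in $\mathcal G(m)$ with minimum degree 2 and $\langle d\rangle\le4$, needs at least $c_km^{1-1/(k+1)}$ steps.*

Theorems 3 and 4 have a common cause. In our constructions, a node of degree $d$ contributes to the observed patterns through functions of $d$ that vanish at $d=0$. Counting nodes calls for the constant function 1, which is not a finite combination of these. The backtrack in Eq. 1 supplies it directly, as $d\cdot(1/d)$.

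## 5. Discussions and Conclusions

When degrees are visible, it is reasonable to regard RW as an approximation to RE. When they are hidden, consecutive steps carry information that independent edges lack. For fast-mixing graphs and a small fixed error, this lowers the worst-case cost from at least order $m/\log m$ to order $\sqrt m$.

Two rules of thumb follow for data without degrees. First, uniform nodes are again a good choice when available, since their $O(\sqrt N)$ cost does not grow with the density. Second, a walk should be recorded in full, including its backward steps.

These are worst-case results, and we have not tested the estimator on real networks. Eq. 1 requires unweighted edges without multiplicities. The lower bounds do not cover a crawler that can choose where to go next.

## 6. Appendix: Proofs of Theorems 2–4

We write TV for total variation distance. If one law has likelihood ratio $\Lambda$ with respect to another, then ${\rm TV}\le\frac12\sqrt{\mathbb E\Lambda^2-1}$.

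### 6.1. Proof of Theorem 2

Put $q=\lfloor1/(5\varepsilon)\rfloor$, so that $50\le q\le\sqrt m/5$. Choose an integer $h$ such that $H=hq$ lies between $100\sqrt m$ and $101\sqrt m$. Then $h\ge500$.

Every graph below has $H$ core nodes. Each core node is non-adjacent to at most $H/20$ other core nodes, and has at most $H/100$ leaves. Any two core nodes therefore share at least $H/2$ neighbours. From any start, three lazy steps reach each core node with probability $\Omega(1/H)$. Doeblin's bound gives $t_{\rm rel}=O(1)$. The number of edges is $\Theta(m)$.

For each term in the theorem, we compare a graph $G$ with a random subgraph $G_\sigma$. With probability at least $0.99$, the subgraph lies in $\mathcal G(N,m)$ and has at most $1-2.5\varepsilon$ times as many nodes as $G$. An accurate estimator then forces ${\rm TV}\ge0.79$ between the two laws of the walk.

We start at a uniform core node and reveal the true node names, which can only help the estimator. Below, $\sigma'$ is an independent copy of $\sigma$, and $\gamma$ is a sufficiently small absolute constant.

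**The term $m/(N\varepsilon^2)$.** Let $G$ be a clique on $H$ nodes with $\ell=\lceil N/H\rceil$ leaves at each node. Then $\ell\le H/100$ and $N\le H\ell=O(N)$. Form $G_\sigma$ by deleting each leaf independently with probability $\delta=10\varepsilon$. The expected number deleted is at least $10\sqrt N\ge2500$. With probability at least $0.99$, the number deleted is between $1/2$ and $3/2$ times its mean. This gives the required node counts.

Reveal the first $n$ sojourns at core nodes. They contain the first $n$ steps. The sequence of core nodes has the same law in all these graphs. Put $\kappa=H-1$ and $D=\kappa+\ell$. At a node that has lost $x$ leaves, a sojourn visits a given sequence of $j$ surviving leaves with probability $\kappa/(D-x)^{j+1}$.

Suppose that $\sigma$ and $\sigma'$ delete $x$ and $x'$ leaves at $u$, with $\omega_u$ in common. One sojourn at $u$ contributes to $\mathbb E\Lambda^2$ the factor

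$$\frac{\kappa D}{(D-x)(D-x')}\sum_{j\ge0}\left(\frac{(\ell-x-x'+\omega_u)D}{(D-x)(D-x')}\right)^j=\frac{\kappa D}{\kappa D-\omega_uD+xx'}\le1+\frac{2\omega_u}\kappa.$$

Given the earlier core nodes, the next one equals any fixed node with probability at most $1/\kappa$. Also $\sum_u\omega_u\sim{\rm Bin}(H\ell,\delta^2)$. Consequently,

$$\mathbb E\Lambda^2\le\mathbb E\exp\!\Big(\frac{2n}{\kappa^2}\sum_u\omega_u\Big)\le\exp\!\big(H\ell\delta^2(e^{2n/\kappa^2}-1)\big).$$

If $n\le\gamma m/(N\varepsilon^2)$, then $n\le\gamma m$ and the right side is $1+O(\gamma)$. This contradicts ${\rm TV}\ge0.79$.

**The term $\sqrt m/\varepsilon$.** We may assume that this is the larger term, so that $\sqrt m/\varepsilon\le N$. Put $g=\lceil N/(qH)\rceil$ and $\ell=gq$. Again $\ell\le H/100$ and $N\le H\ell=O(N)$.

Let the core of $G$ be complete $h$-partite, with blocks of size $q$. Give each core node $g$ bundles of $q$ leaves. The edges at a core node form $b=h-1+g$ groups of size $q$. Its degree $D=bq$ lies between $H/2$ and $1.01H$.

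To form $G_\sigma$, delete a uniform perfect matching between every two blocks and a uniform leaf from every bundle, all independently. Now put $\delta=1/q$, so that $5\varepsilon\le\delta\le1/50$. Every core degree becomes exactly $(1-\delta)D$, and at least a fraction $\delta/2$ of the nodes disappears.

A *move* is a core step or a round trip to a leaf. Reveal $n\le\gamma qH$ moves. Their likelihood ratio is $(1-\delta)^{-n}$ times the probability that all the edges used survive. Hence

$$\mathbb E\Lambda^2=\mathbb E_{\sigma,\sigma'}\,\frac1H\mathbf 1^{\mathsf T}M^n\mathbf 1\le\mathbb E\rho^n.$$

Here $M(u,v)$ is the number of moves from $u$ to $v$ that survive both $\sigma$ and $\sigma'$, divided by $(1-\delta)^2D$. The matrix $M$ is symmetric and nonnegative, and $\rho$ is its largest eigenvalue.

Let $\omega_u\sim{\rm Bin}(b,\delta)$ count the edges at $u$ that are deleted in both copies. Row $u$ of $M$ sums to $1+\eta_u$, where

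$$\eta_u=\frac{\omega_u-\delta^2D}{(1-\delta)^2D},\qquad \mathbb E\eta_u=0,\qquad|\eta_u|\le2\delta.$$

Use the inner product that averages over core nodes, and let $\bar\eta$ be the average of $\eta$. Write a unit vector $f$ as a constant plus a mean-zero vector of norm $y$. Then

$$\langle f,Mf\rangle=1+\langle\eta,f^2\rangle-\frac1{2H}\sum_{u,v}M(u,v)(f_u-f_v)^2.$$

Expanding $f^2$ gives $\langle\eta,f^2\rangle\le\bar\eta+2\|\eta\|y+4\delta y^2$. The complement of the twice-deleted core has maximum degree at most $q+2h\le H/20$. The Laplacian of that core is therefore at least $0.9H$ on mean-zero vectors, so the subtracted term is at least $0.8y^2$. We obtain

$$\rho\le1+\bar\eta+\max_{y\ge0}\big(2\|\eta\|y-y^2/2\big)=1+\bar\eta+2\|\eta\|^2.$$

By Cauchy–Schwarz,

$$(\mathbb E\Lambda^2)^2\le\mathbb Ee^{2n\bar\eta}\;\mathbb Ee^{4n\|\eta\|^2}. \tag{5}$$

For the first factor, $\sum_u\omega_u$ has mean $\delta^2DH$ and is a sum of independent terms. Each pair of blocks contributes twice the number of fixed points of a uniform permutation. Each bundle contributes a Bernoulli variable. Both the fixed-point count and the Bernoulli variable satisfy $\mathbb Ee^{xZ}\le\exp((e^x-1)\mathbb EZ)$ for $x\ge0$. For fixed points, this follows from $\mathbb Ez^Z=\sum_{j\le q}(z-1)^j/j!$.

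Put $\theta=2n/((1-\delta)^2DH)$, which is at most $8\gamma q/H\le1/2$. Since $e^x-1-x\le x^2$ on $[0,1]$,

$$\ln\mathbb Ee^{2n\bar\eta}\le2\theta^2\delta^2DH=O(\gamma^2).$$

For the second factor, Jensen's inequality reduces the task to bounding $\mathbb Ee^{4n\eta_u^2}$ for one node $u$. By Hoeffding's lemma, $\omega_u-\mathbb E\omega_u$ is sub-Gaussian with variance parameter $b/4$. Thus, with $a=4n/((1-\delta)^2D)^2$,

$$\mathbb Ee^{4n\eta_u^2}\le(1-ab/2)^{-1/2},\qquad ab\le16\gamma.$$

Eq. 5 now gives $\mathbb E\Lambda^2=1+O(\gamma)$, again a contradiction. More than $\gamma qH=\Omega(\sqrt m/\varepsilon)$ steps are needed. □

### 6.2. A Construction for Theorems 3 and 4

Suppose that real weights $w_d$, on finitely many positive integers, satisfy

$$\sum_dw_d=1,\qquad\sum_dw_d\,d=0. \tag{6}$$

Let $w^+$ and $w^-$ be their positive and negative parts, and put $W=\sum_d|w_d|\,d$. For each sign, draw $L$ independent *sizes*. A size equals $d$ with probability $w_d^\pm/W$, and is zero otherwise.

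Let $V$ be the sum of the sizes, and let $U$ count the nonzero ones. For both signs $\mathbb EV=L/2$, while the two values of $\mathbb EU$ differ by $L/W$. Our sizes will be $O(\log^2L)$. By Chebyshev's inequality, $U$ and $V$ are within $o(L)$ of their means with probability $1-o(1)$.

For each nonzero size $d$, create a node called a *tip*, with $d$ *spokes*. We attach the spokes in one of two ways.

- In the *hub graph*, each spoke is a path of length two to one common hub. This graph has $1+U+V$ nodes, $2V$ edges, and $\langle d\rangle\le4$. From any start, the lazy walk is at the hub after two steps with probability at least $1/8$, so $t_{\rm rel}=O(1)$.
- In the *clique graph*, each spoke is an edge to its own node of a clique on $L$ nodes. This requires $V\le L$, which fails with probability $o(1)$. The graph has $L+U$ nodes and $\Theta(L^2)$ edges. Its relaxation time is bounded in Section 6.3.

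In either case, with probability $1-o(1)$, the two signs give node counts that are at most $2L$ and differ by $(1+o(1))L/W$. So an estimator with accuracy $1/(5W)$ forces ${\rm TV}\ge0.8-o(1)$ between the two laws of its input. We take $L=m$ for the hub graph and $L=\lceil\sqrt m\rceil$ for the clique graph.

### 6.3. Proof of Theorem 3

**The weights.** Let $k=\lceil\log_2L\rceil$. On the set $\{2,3\}\cup\{1,4,9,\dots,k^2\}$, take the Lagrange weights

$$w_d=\prod_{x\ne d}(1-d/x)^{-1}.$$

They satisfy $\sum_dw_df(d)=f(0)$ for every polynomial $f$ of degree at most $k+1$. In particular, Eq. 6 holds. For $1\le j\le k$,

$$\prod_{i\le k,\;i\ne j}\left|1-\frac{j^2}{i^2}\right|=\frac{(k-j)!\,(k+j)!}{2(k!)^2}\ge\frac12.$$

Hence $|w_{j^2}|\le12/|(j^2-2)(j^2-3)|$. The weights $w_2$ and $w_3$ are bounded because $\prod_{i\ge2}(1-3/i^2)>0$. Thus $W$ is at most an absolute constant $W_0$, and we set $\varepsilon_1=1/(5W_0)$.

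**RE sampling.** In either graph, sample each edge an independent Poisson number of times, with mean $\theta=1/(50k)$. Present the samples in random order. A spoke is *hit* if one of its edges is sampled, which has probability $p\le2\theta$.

Let $J_1,\dots,J_L$ count the hit spokes for the $L$ sizes. These counts determine the hit spokes together with the hub or clique, up to isomorphism. Given the counts, the law of the sample pattern therefore does not depend on the sign.

For a size $d$ and $j\ge1$,

$$\Pr(J=j)=\sum_{i\ge j}(-1)^{i-j}\binom ij\binom di p^i.$$

The polynomial $\binom di$ vanishes at $d=0$ when $i\ge1$. After weighting by $w_d$, all terms with $i\le k$ cancel. Since $\sum_d|w_d|\le W$, the two laws of one count have distance at most

$$\sum_{i>k}\binom{k^2}{i}(2p)^i\le\sum_{i>k}(2epk)^i\le4^{-k}.$$

The two laws of the pattern thus have distance at most $L4^{-k}+o(1)=o(1)$. With probability $1-o(1)$, the Poisson sample has at least $cm/\log m$ entries, for an absolute $c>0$. Its initial entries form an ordinary RE sample. So $cm/\log m$ random edges cannot distinguish the signs, in either graph. The hub graph proves (a).

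**Thinning.** Let $s\ge3$, and use the clique graph. The matrix $P$ is similar to the symmetric matrix with entry $(d_ud_v)^{-1/2}$ on each edge $uv$. That matrix is the sum of three parts:

- a positive semidefinite matrix of rank one on the clique;
- a diagonal matrix of norm at most $1/(L-1)$;
- disjoint star blocks, each of norm $1/\sqrt L$.

By Weyl's inequality, every eigenvalue except the largest has modulus at most $2/\sqrt L$. In particular, $t_{\rm rel}=O(1)$.

Start the walk from $\pi$, and compare $n$ retained samples with $n$ independent draws from $\pi$. By the chain rule and the bound ${\rm KL}\le\chi^2$, their Kullback–Leibler divergence is at most

$$n\sum_u\pi_u\,\chi^2\big(P^s(u,\cdot)\,\|\,\pi\big)=n\sum_{j\ge2}\lambda_j(P)^{2s}\le n\cdot2L\left(\frac4L\right)^3=\frac{128n}{L^2}.$$

For $n\le cm/\log m$ this is $o(1)$, and so is TV, by Pinsker's inequality. Independent draws from $\pi$ are the first endpoints of an RE sample, which cannot distinguish the signs. This proves (b) for $s\ge3$.

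For $s=2$, start at the centre of a star. The thinned walk shows only the centre, whatever the number of leaves, and stars have $t_{\rm rel}\le2$. No sample size suffices. □

### 6.4. Proof of Theorem 4

Fix $k$. Let $a_d$ be the Lagrange weights for evaluation at 0 on the set $\{2,\dots,2k+1\}$. They are exact for polynomials of degree at most $2k-1$. Put $w_d=a_d(1-d)^{k-1}$. Then $\sum_dw_d=1$, and

$$\sum_dw_d\,\frac{d\,f(d)}{(d-1)^{k-1}}=0\quad\text{for every polynomial }f\text{ of degree at most }2k-2. \tag{7}$$

Taking $f(d)=(d-1)^{k-1}$ verifies Eq. 6. Use the hub graph, which now has minimum degree 2, and set $\varepsilon_k=1/(5W)$.

A non-backtracking walk from the hub consists of excursions of four steps. Each goes out along one spoke and returns along a different, uniformly chosen spoke of the same tip. The outgoing spoke is uniform, except that it avoids the preceding return spoke. Dropping this exception makes the excursions independent. It changes the law of $n$ excursions by at most $n/V$ in TV, which is $o(1)$ when $n=o(L)$.

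Now give each tip of size $d$ a Poisson number of independent excursions, with mean $\theta d$. Record its ordered list of excursions, naming its spokes by first appearance. The pattern of the whole walk is obtained by interleaving these records uniformly at random.

Write $(d)_r=d(d-1)\cdots(d-r+1)$. A given record with $j\ge1$ excursions and $r$ distinct spokes, where $2\le r\le2j$, has probability

$$e^{-\theta d}\frac{(\theta d)^j}{j!}\cdot\frac{(d)_r}{(d(d-1))^j}=e^{-\theta d}\,\frac{\theta^j}{j!}\cdot\frac{(d)_r}{(d-1)^j}.$$

Expand the exponential. For $i+j\le k$, the coefficient of $\theta^{i+j}$ is a constant multiple of

$$\frac{d\,f(d)}{(d-1)^{k-1}},\qquad f(d)=d^{\,i}\,(d-2)_{r-2}\,(d-1)^{k-j}.$$

The degree of $f$ is at most $i+j+k-2\le2k-2$, so these terms cancel by Eq. 7. There are finitely many records with at most $k$ excursions, and longer records have total probability $O_k(\theta^{k+1})$. Over all $L$ sizes, the two laws therefore have distance $O_k(L\theta^{k+1})$.

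Choose $\theta$ to be $L^{-1/(k+1)}$ times a small constant depending on $k$, so that this distance is at most $0.1$. With probability $1-o(1)$, there are at least $\theta L/4$ excursions. Hence the first $\theta L/4=c_km^{1-1/(k+1)}$ steps of the walk give ${\rm TV}\le0.1+o(1)$, which rules out an $\varepsilon_k$-accurate estimator. □
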